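# Separable Convex Optimization over Polytopes with a Nearly Linear Number of Pivots and Basis Solves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a separable convex cost in $n$ bounded variables subject to $m$ linear equations, by methods that use the constraint matrix only as the revised simplex method does: through pivots and products with the current tableau. We give a deterministic method that reaches relative accuracy $\varepsilon$ after $O(m^{1/4}n^{3/4}\log(n/\rho\varepsilon))$ such operations, where $\rho$ measures how far a given feasible starting point lies from the bounds. Apart from these operations, it needs $O(n)$ storage and $O(n)$ arithmetic per operation. We assume exact arithmetic and access to self-concordant barriers for the univariate costs. The bound involves no condition number of the matrix and requires neither strict convexity nor nondegeneracy. The method follows a central path and exchanges about $(mn)^{1/4}$ basic variables at a time. It rests on an alternative: either the conjugate gradient method converges quickly in the current basis, or a block exchange that greatly increases the volume of the basis is easy to find. As an application, a linear program with bounded variables and integer data is solved exactly with $O(nL)$ operations, where $L$ is the logarithm of a bound on the dimension, the data and the minors. For $n=2m$ and accuracy of order $n^{-1/2}$, we show that every deterministic method needs $\Omega(n)$ operations, so that our bound is then optimal within a factor $O(\log n)$.

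KEY WORDS: Basis exchange, monotropic program, linear program, entropy, conjugate gradients, maximum volume.

## 1. Introduction

Linear programs, quadratic programs and entropy maximization problems can all be written as the minimization of a separable convex cost under linear constraints. In large instances the constraint matrix $A$ usually has structure, and the simplex method owes much of its success to the way it uses that structure. It solves linear systems only in square submatrices of $A$. These are often triangular or have sparse factors, even when matrices of the form $AWA^T$, with $W$ diagonal, do not.

Several methods carry this advantage over to nonlinear costs, among them the convex simplex method [Zan69], reduced gradient methods [MuS78], and the descent methods of monotropic programming [Roc84]. Our starting point is the $\varepsilon$-basis descent method of Tseng [Tse89]. It generates elementary vectors of the null space of $A$ by pivoting, and it terminates finitely without a nondegeneracy assumption. That paper gives no bound on the number of pivots. This raises the question of how much a method must pay for confining itself to the linear algebra of the simplex method.

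Interior point methods need $O(\sqrt n)$ Newton steps per digit of accuracy [Ren88], [NeN94], where $A$ is $m\times n$. With the partial updating of Karmarkar [Kar84], this comes to $O(n)$ rank-one corrections per digit [Gon89], [Vai90], but the corrections are made to an inverse of $AWA^T$, which is in general dense. Solving the Newton systems by conjugate gradients avoids that matrix, at the price of $O(m\sqrt n)$ products with $A$ per digit.

The work closest to ours preconditions these systems with a basis [ReV93], [OlS05]. For a basis of maximum weight, the resulting condition number is bounded in terms of a condition measure of $A$ [MOT04]. Arioli and Duff [ArD15] and Schork and Gondzio [ScG20] aim instead for a basis whose volume no single pivot can increase by much, an idea going back to Knuth [Knu85]. The scaled tableau then has bounded entries. Schork and Gondzio maintain their basis by pivoting as the interior point iterations proceed. Combining bounded entries with the eigenvalue count of Spielman and Woo [SpW09] gives $O((mn)^{1/3})$ conjugate gradient iterations per Newton step. For $m$ proportional to $n$ this is $O(n^{7/6})$ per digit, before the search for the pivots is counted. In other directions, Chubanov [Chu16] gives a polynomial descent method for separable costs based on projections, and Kelner et al. [KOSZ13] solve quadratic network problems without bounds by descent along the cycles of a fixed spanning tree.

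We show that a number of pivots and tableau products that is linear in $n$ suffices per digit, for every matrix. More precisely, suppose that the variables are bounded, that a feasible point at relative distance $\rho$ from the bounds is given, and that barriers for the univariate costs can be evaluated. Then, in exact arithmetic, relative accuracy $\varepsilon$ is reached with $O(m^{1/4}n^{3/4}\log(n/\rho\varepsilon))$ such operations and $O(n)$ further arithmetic per operation (Proposition 2). The limit on the further arithmetic is essential, since otherwise one could read the whole tableau with $m$ products and then apply any method. We know of no earlier bound linear in $n$ under this limit.

The new ingredient is to exchange about $(mn)^{1/4}$ variables at once. We prove that a basis is either a good preconditioner or admits a block exchange that gains a constant factor of volume per pivot. We also show that this alternative can be resolved in linear storage, with as many tableau products as one Newton step takes.

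Our method is not a pivot rule for the simplex method. Its iterates are interior points, and a step combines the elementary vectors of the current basis instead of following one of them. Nor does it improve the best running times for dense matrices [CLS21] or for networks [CKL22]. Its merit is that one bound covers every structure that makes simplex iterations cheap.

Sec. 2 states the problem and the operations that we count. Sec. 3 proves the alternative. Sec. 4 applies it to sequences of least squares problems, and Sec. 5 derives the main result. Sec. 6 treats quadratic, entropy and linear programs and a class of nonseparable costs. Sec. 7 gives a lower bound.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_F$ for the Frobenius norm, and $e^i$ for the $i$-th coordinate vector. For a matrix $M$, $M_J$ consists of the columns indexed by $J$, and $M_{IJ}$ consists of the rows of $M_J$ indexed by $I$. Logarithms are natural and act on vectors componentwise. For a positive vector $w$ we put $W=\mathrm{diag}(w)$ and $\|p\|_w^2=\sum_j p_j^2/w_j$.

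## 2. Problem Description

Let $A$ be an $m\times n$ matrix, $b$ an $m$-vector, and $l<u$ finite $n$-vectors. Our problem is

$$\begin{array}{ll}\text{Minimize}& f(x)=\sum_{j=1}^n f_j(x_j)\\ \text{subject to}& Ax=b,\quad l\le x\le u.\end{array}\tag{2.1}$$

Its optimal value is denoted by $f^*$. A *basis* is a set $B$ of $m$ column indices for which $A_B$ is nonsingular. Its complement is denoted by $N$, and its *tableau* is $Z=A_B^{-1}A_N$, with rows indexed by $B$ and columns by $N$. The following is our standing assumption.

**Assumption A.**

(a) $A$ has rank $m$, $1\le m<n$, and some basis is given.

(b) Each $f_j$ is convex and continuous on $[l_j,u_j]$, and a number $\omega_j>0$ with $\max f_j-\min f_j\le\omega_j$ is given. We put $V=\sum_j\omega_j$.

(c) A point $x^0$ and a scalar $\rho\in(0,1/3]$ are given with $Ax^0=b$ and $l+\rho(u-l)\le x^0\le u-\rho(u-l)$.

(d) For some constant $\nu\ge1$, each planar set
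$$K_j=\{(\xi,t)\mid l_j\le\xi\le u_j,\ f_j(\xi)\le t\le f_j(x^0_j)+3\omega_j\}$$
has a $\nu$-self-concordant barrier $F_j$ whose gradient and Hessian we can evaluate.

[Barriers as in (d) exist for all costs satisfying (b), with $\nu$ an absolute constant [NeN94, Theorem 2.5.1]. Thus (d) concerns only their evaluation, which does not involve $A$. Explicit barriers are given in Sec. 6.1.]

A method has a current basis at all times, and it uses $A$ only through the following *basis operations*:

(i) compute $Zv$ for a given vector $v$;

(ii) compute $Z^Ty$ for a given vector $y$;

(iii) pivot, that is, exchange some $i\in B$ and $j\in N$ with $Z_{ij}\ne0$.

Each of (i) and (ii) amounts to one solve with the basis matrix and one product with $A_N$, or with their transposes. Rows and columns of $Z$ are special cases. An iteration of the revised simplex method performs one operation of each kind and $O(n)$ further arithmetic.

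Accordingly, we say that a computation takes *work* $C$ if it performs at most $C$ basis operations and $O(nC)$ further arithmetic operations, and stores $O(n)$ numbers besides whatever is used to carry out (i)–(iii). Arithmetic is exact. A comparison, a square root, or an evaluation as in (d) counts as one arithmetic operation. The constants in $O(\cdot)$ depend on $\nu$ only.

## 3. Tame Bases and Block Exchanges

Newton steps for (2.1) lead to problems of the form

$$\begin{array}{ll}\text{Minimize}&\langle g,p\rangle+\tfrac12\|p\|_w^2\\ \text{subject to}&Ap=0,\end{array}\tag{3.1}$$

where $w>0$. In this section we identify bases in which (3.1) is easy to solve, and we show how to improve any other basis.

The *scaled tableau* $T=T(B,w)$ is the tableau of $\hat A=AW^{1/2}$, so that $T_{ij}=Z_{ij}\sqrt{w_j/w_i}$. A product with $T$ or $T^T$ takes work $O(1)$. We measure the volume of $B$ through its *deficit*

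$$\Phi(B,w)=\log\det(AWA^T)-\log\big(\det\hat A_B\big)^2 .$$

By the Cauchy–Binet formula, $\Phi\ge0$. If $I\subseteq B$ and $J\subseteq N$ have equal size and $T_{IJ}$ is nonsingular, then $B'=(B\setminus I)\cup J$ is a basis and

$$\Phi(B',w)=\Phi(B,w)-\log(\det T_{IJ})^2.\tag{3.2}$$

[Up to permutations, $\hat A_B^{-1}\hat A_{B'}$ is block triangular, with an identity matrix and $T_{IJ}$ on the diagonal.] For the rest of the paper let

$$k=\lceil (mn)^{1/4}\rceil .$$

We shall use the relations $mn\le k^4$ and $m\le k^2\le4n$.

We call $B$ *tame* for $w$ if some subspace of $\Re^m$ of dimension less than $k$ lies within squared distance $8m/k$ of every column of $T(B,w)$. The next fact explains the definition. Its proof uses the familiar behavior of conjugate gradients in the presence of a few large eigenvalues [AxL86], [SpW09].

**Fact 1.** Let $B$ be tame for $\bar w$, and let $\|\log\bar w-\log w\|_\infty\le1$. Let $p^*$ solve (3.1), and let $\eta\in(0,1)$. With work $O(k\log(2/\eta))$ and no pivots, we can compute a vector $p$ such that

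$$Ap=0,\qquad \|p-p^*\|_w\le\eta\|p^*\|_w.\tag{3.3}$$

**Proof.** By tameness, $T(B,\bar w)$ is the sum of a matrix of rank less than $k$ and a matrix of squared Frobenius norm at most $8mn/k\le8k^3$. We obtain $T=T(B,w)$ from $T(B,\bar w)$ by multiplying each row and each column by a factor of at most $\sqrt e$. Hence $T=T'+T''$, where $T'$ has rank less than $k$ and $\|T''\|_F^2\le8e^2k^3<64k^3$. Thus $T''$ has fewer than $k$ singular values above $8k$. By Weyl's inequality, $T$ has fewer than $2k$.

The solutions of $Ap=0$ are given by $p_N=W_N^{1/2}v$ and $p_B=-Zp_N$, where $v$ is free and $W_N=\mathrm{diag}(w_N)$. For these, $\|p\|_w^2=\langle v,Hv\rangle$ with $H=\mathrm{Id}+T^TT$. Problem (3.1) is therefore the linear system

$$Hv=-W_N^{1/2}(g_N-Z^Tg_B).$$

Apply the conjugate gradient method, starting at $v=0$. Each iteration takes work $O(1)$. After $s$ iterations, the relative error in the norm defined by $H$ is at most the maximum of $|\pi|$ on the spectrum of $H$, for any polynomial $\pi$ of degree at most $s$ with $\pi(0)=1$.

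The spectrum lies in $[1,65k^2]$, except for fewer than $2k$ larger eigenvalues $\lambda_i$. Let $\pi$ be the product of the factors $1-\lambda/\lambda_i$ and the Chebyshev polynomial of degree $s'$ for $[1,65k^2]$, normalized to equal 1 at 0. Then $\pi$ vanishes at each $\lambda_i$. On $[1,65k^2]$ each linear factor lies in $[0,1]$, so that $|\pi|\le2\exp(-2s'/(\sqrt{65}\,k))$ there. Hence $2k+\lceil5k\log(2/\eta)\rceil$ iterations give (3.3). **Q.E.D.**

The next fact is the central one. It uses *greedy selection* [BuG65], which repeatedly picks a column of a matrix that is farthest from the span of the columns already picked. We apply it twice. The second application is to a matrix with orthonormal rows, as in [DrG16].

**Fact 2.** Suppose that the norms of the columns of $T=T(B,w)$ are known. With work $O(k)$ we can either verify that $B$ is tame for $w$, or pass by $k$ pivots to a basis $B'$ with

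$$\Phi(B',w)\le\Phi(B,w)-k$$

and obtain the norms of the columns of $T(B',w)$.

**Proof.** Apply greedy selection to $T$. If, before $k$ columns have been picked, all squared distances to their span are at most $8m/k$, then $B$ is tame and we stop.

Otherwise we obtain a set $J$ of $k$ columns, each picked at squared distance greater than $8m/k$. By Lemma 1 in Appendix A, the work in either case is $O(k)$, and in the second case we have a triangular $k\times k$ matrix $R$ such that

$$Q=T_JR\ \text{ has orthonormal columns},\qquad(\det R)^{-2}>(8m/k)^k.\tag{3.4}$$

We do not store $Q$. Since $k^2\le4n$, a product with $Q$ or $Q^T$ takes work $O(1)$. Generating the columns of $Q$ one at a time, we accumulate the norms of its rows with work $O(k)$.

Now apply greedy selection to the $k\times m$ matrix $Q^T$. After $s<k$ picks, let $P$ be the orthogonal projection of $\Re^k$ onto the orthogonal complement of the picked columns. The squared distances of the $m$ columns to the span of those picked add up to

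$$\|PQ^T\|_F^2=\operatorname{trace}(PQ^TQP)=k-s.$$

So the next column is picked at squared distance at least $(k-s)/m$. By Lemma 1, $k$ picks take work $O(k)$. They give a set $I\subseteq B$ for which the corresponding $k$ rows of $Q$ form a matrix $Q'$ with

$$(\det Q')^2\ge k!/m^k\ge(k/(em))^k .$$

Since $Q'=T_{IJ}R$, it follows from (3.4) that $(\det T_{IJ})^2\ge(8/e)^k\ge\exp(k)$. By (3.2), the set $B'=(B\setminus I)\cup J$ is a basis with the required deficit.

To reach $B'$, take the indices $j\in J$ in turn. Compute column $j$ of the current tableau, and pivot on a nonzero entry in the row of some index of $I$ that is still basic. Such an entry exists, because otherwise column $j$ of $A$ would be a combination of other columns of $A_{B'}$. By Lemma 2 in Appendix B, the column norms can be updated with work $O(1)$ per pivot. **Q.E.D.**

[A block exchange may be available when no single pivot increases the volume. This is so if $n=2m$, $k>8$, and $T$ is a Hadamard matrix with entries $\pm1$. The individual pivots in Fact 2 need not decrease $\Phi$.]

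The deficit of the given basis can be arbitrarily large. One sweep of pivots corrects this, by an argument used for barycentric spanners in [AwK08].

**Fact 3.** For any $w>0$ and any starting basis, a basis $B$ with $\Phi(B,w)\le m\log n$ can be reached with at most $m$ pivots and work $O(m)$.

**Proof.** Number the positions of the basis $1,\dots,m$, an entering index taking the position of the leaving one. For $s=1,\dots,m$, compute row $s$ of the current scaled tableau, and pivot on an entry of largest magnitude if that magnitude exceeds 1.

Let $Y$ be the matrix whose row $s$ is row $s$ of $\hat A_B^{-1}$ for the basis $B$ just after step $s$. All entries of $Y\hat A$ lie in $[-1,1]$. Positions $1,\dots,s$ do not change after step $s$, so for the final basis $Y\hat A_B$ is triangular with unit diagonal. By Hadamard's inequality,

$$\exp\Phi(B,w)=\det(Y\hat A\hat A^TY^T)\le n^m.$$

**Q.E.D.**

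## 4. A Block Exchange Method for Sequences of Least Squares Problems

Suppose now that problems (3.1), with data $(w^0,g^0),(w^1,g^1),\dots$, arrive one at a time. Each may depend on our answers to the earlier ones. We carry the basis from one problem to the next.

Fact 2 needs the column norms of the scaled tableau, and these are costly to recompute when all the weights change. We therefore keep them for reference weights $\bar w$, whose basic components are corrected only after they have drifted by a constant factor. This is the partial updating device of [Kar84].

**Block Exchange Method**

*Initialization.* Set $\bar w=w^0$. Apply Fact 3, and compute the column norms of $T(B,\bar w)$. Put $w^{-1}=w^0$.

*Iter. $r$* $(r=0,1,\dots)$.

1. For each $j\in N$, multiply $\bar w_j$ by $w^r_j/w^{r-1}_j$.
2. For each $i\in B$ with $|\log(\bar w_i/w_i^r)|>1$, reset $\bar w_i$ to $w_i^r$.
3. Apply Fact 2 with the weights $\bar w$, repeatedly, until it reports a tame basis.
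4. Solve (3.1) for $(w^r,g^r)$ by Fact 1.

In Steps 1 and 2 the column norms are updated by Lemma 2.

**Proposition 1.** Let $\eta\in(0,1)$, and let $D=\sum_{r=1}^{s-1}\|\log w^r-\log w^{r-1}\|$. The block exchange method solves the first $s$ problems to the accuracy (3.3) with total work

$$O\big(m\log n+\sqrt m\,D+sk\log(2/\eta)\big).$$

It makes at most $m+m\log n+3\sqrt m\,D$ pivots.

**Proof.** Let $w$ denote the weights of the current problem, and put $d=\log\bar w-\log w$. Step 1 leaves $d_j$ unchanged for $j\in N$, Step 2 enforces $|d_i|\le1$ for $i\in B$, and Step 3 does not change $d$. Hence $\|d\|_\infty\le1$ at Step 4, and Fact 1 applies.

Consider the nonnegative quantity

$$\Psi=\Phi(B,\bar w)+2\|d\|_1 .$$

After the initialization, $\Psi\le m\log n$. To follow its changes, note that the derivative of $\log\det(A\bar WA^T)$ with respect to $\log\bar w_j$ is the $j$-th diagonal entry $\sigma_j$ of the orthogonal projection $\bar W^{1/2}A^T(A\bar WA^T)^{-1}A\bar W^{1/2}$. Thus $0\le\sigma_j\le1$ and $\sum_j\sigma_j=m$, so that $\|\sigma\|\le\sqrt m$ for every $\bar w$.

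Let $\delta=\log w^r-\log w^{r-1}$. The arrival of problem $r$, together with Step 1, changes $\log\bar w$ by $\delta$ on $N$ and leaves it fixed on $B$. This raises $\Phi$ by at most $\sqrt m\,\|\delta\|$. It raises $\|d\|_1$ by at most $\sum_{i\in B}|\delta_i|\le\sqrt m\,\|\delta\|$. Hence $\Psi$ rises by at most $3\sqrt m\,\|\delta\|$.

For $i\in B$, the derivative of $\Phi$ with respect to $\log\bar w_i$ is $\sigma_i-1\in[-1,0]$. A reset in Step 2 therefore raises $\Phi$ by at most $|d_i|$, while it lowers $2\|d\|_1$ by $2|d_i|$. Since $|d_i|>1$, each reset lowers $\Psi$ by more than 1. Each exchange in Step 3 lowers $\Psi$ by at least $k$. It follows that

$$(\text{number of resets})+k\,(\text{number of exchanges})\le m\log n+3\sqrt m\,D.\tag{4.1}$$

The initialization takes work $O(m)$ and at most $m$ pivots. A reset takes work $O(1)$. An exchange takes work $O(k)$ and $k$ pivots. What remains of each iteration is Step 1, the scan in Step 2, the last application of Fact 2, and Step 4. These take work $O(k\log(2/\eta))$ and no pivots. Both claims now follow from (4.1). **Q.E.D.**

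## 5. A Path-Following Method for Separable Convex Costs

We return to (2.1). The outer method in this section is the two-phase short-step scheme of [NeN94], [Nes04, §4.2]. We give the details because our Newton steps are inexact and because we need a bound on the movement of the weights.

Write $z=(x,t)$, with blocks $z_j=(x_j,t_j)$. Let $K=K_1\times\cdots\times K_n$ and $F(z)=\sum_jF_j(z_j)$. Then $F$ is a $\vartheta$-self-concordant barrier for $K$, with $\vartheta=n\nu$. Define $\bar c$ by $\langle\bar c,z\rangle=\sum_jt_j$. The minimum of $\langle\bar c,z\rangle$ over $z\in K$ with $Ax=b$ is $f^*$.

Let $S=\{(p,v)\mid Ap=0\}$. For $z$ in the interior of $K$, put

$$|h|_z=\langle h,\nabla^2F(z)h\rangle^{1/2},\qquad|g|_z^*=\max\{\langle g,h\rangle\mid h\in S,\ |h|_z\le1\},$$

$$\lambda(z,g)=|g+\nabla F(z)|_z^*.$$

We use the following standard properties [Nes04, §§4.1–4.2].

(P1) If $\beta=|h|_z<1$, then $z+h$ is interior to $K$ and
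$$(1-\beta)^2\nabla^2F(z)\preceq\nabla^2F(z+h)\preceq(1-\beta)^{-2}\nabla^2F(z).$$
The same holds for each $F_j$ and $K_j$.

(P2) $|\nabla F(z)|_z^*\le\sqrt\vartheta$, and $\langle\nabla F(z),z'-z\rangle\le\vartheta$ for all $z'\in K$.

(P3) If $Ax=b$, $\tau>0$ and $\lambda(z,\tau\bar c)\le1/10$, then $\langle\bar c,z\rangle\le f^*+2\vartheta/\tau$. [This follows from Theorem 4.2.7 of [Nes04], applied on the affine set $Ax=b$.]

The Newton step at $z$ for a vector $g$ is the minimizer $h^*$ of $\langle g+\nabla F(z),h\rangle+\frac12|h|_z^2$ over $S$. It satisfies $|h^*|_z=\lambda(z,g)$. We call $h$ an *approximate Newton step* if

$$h\in S,\qquad|h-h^*|_z\le|h^*|_z/20.\tag{5.1}$$

Finding such a step is an instance of (3.1). Denote the second derivatives of $F_j$ at $z_j$ by $F_j^{xx},F_j^{xt},F_j^{tt}$, and let

$$1/w_j=F_j^{xx}-(F_j^{xt})^2/F_j^{tt}=\min_{v\in\Re}\big\langle(1,v),\nabla^2F_j(z_j)(1,v)\big\rangle.\tag{5.2}$$

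For $h=(p,v)$, substitute $v_j'=v_j+p_jF_j^{xt}/F_j^{tt}$. Then $|h|_z^2=\|p\|_w^2+\sum_jF_j^{tt}(v_j')^2$. The Newton problem splits into $n$ unconstrained scalar problems in the $v_j'$, which we solve exactly, and a problem (3.1) in $p$. A solution of the latter that satisfies (3.3) with $\eta=1/20$ gives (5.1).

Fix $\varepsilon\in(0,1)$. Let $z^0=(x^0,t^0)$, where $t_j^0=f_j(x_j^0)+2\omega_j$, and put

$$\alpha=\frac1{11\sqrt\vartheta},\qquad r_1=\Big\lceil\frac1\alpha\log\frac{20\vartheta}\rho\Big\rceil,\qquad r_2=r_1+1+\Big\lceil\frac2\alpha\log\frac{80\vartheta}\varepsilon\Big\rceil,$$

$$\gamma^r=\begin{cases}-(1-\alpha)^r\,\nabla F(z^0)&\text{if }0\le r\le r_1,\\ (1+\alpha)^{r-r_1-1}\,\bar c/(40V)&\text{if }r_1<r\le r_2.\end{cases}$$

**Path-Following Method with Block Exchanges**

*Iter. $r$* $(r=0,\dots,r_2-1)$. Compute an approximate Newton step $h^r$ at $z^r$ for $\gamma^{r+1}$, using iteration $r$ of the block exchange method with $\eta=1/20$. Set $z^{r+1}=z^r+h^r$.

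*Output.* The $x$-part of $z^{r_2}$.

The following is our main result.

**Proposition 2.** Let Assumption A hold, let $\varepsilon\in(0,1)$, and put $\Lambda=\log(n/(\rho\varepsilon))$. The above method returns a feasible solution $x$ of (2.1) with

$$f(x)\le f^*+\varepsilon V .$$

It takes work $O(m^{1/4}n^{3/4}\Lambda)$, which is $O(n\Lambda)$, and it makes $O(\sqrt{mn}\,\Lambda)$ pivots.

**Proof.** We first bound the two vectors from which the $\gamma^r$ are formed. By Assumption A (b),

$$[l_j,u_j]\times[t_j^0-\omega_j,\,t_j^0+\omega_j]\ \subseteq\ K_j\ \subseteq\ [l_j,u_j]\times[t_j^0-3\omega_j,\,t_j^0+\omega_j].$$

Together with Assumption A (c), this shows that $z^0$ is interior to $K$ and that $z^0-\rho(z'-z^0)\in K$ for all $z'\in K$. By (P2),

$$-\vartheta/\rho\le\langle\nabla F(z^0),z'-z^0\rangle\le\vartheta,\qquad\forall\,z'\in K.$$

So the linear function defined by $\nabla F(z^0)$ varies by at most $2\vartheta/\rho$ on $K$. The one defined by $\bar c$ varies by at most $4V$. If $z$ is interior and $|h|_z\le1$, then $z\pm h\in K$ by (P1). Hence

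$$|\nabla F(z^0)|_z^*\le\vartheta/\rho,\qquad|\bar c|_z^*\le2V.\tag{5.3}$$

We claim that, for every $r\le r_2$, the point $z^r$ is interior to $K$, satisfies $Ax^r=b$, and has $\lambda(z^r,\gamma^r)\le1/10$. This holds for $r=0$, since $\lambda(z^0,\gamma^0)=0$. Suppose that it holds for some $r<r_2$.

If $r\ne r_1$, then $\gamma^{r+1}-\gamma^r=\pm\alpha\gamma^r$. By (P2), $|\gamma^r|_{z^r}^*\le\sqrt\vartheta+1/10\le1.1\sqrt\vartheta$, so $|\gamma^{r+1}-\gamma^r|_{z^r}^*\le1/10$. If $r=r_1$, then (5.3) and the choice of $r_1$ give $|\gamma^r|_{z^r}^*\le1/20$ and $|\gamma^{r+1}|_{z^r}^*\le1/20$. In both cases $\lambda(z^r,\gamma^{r+1})\le1/5$. Since $h^r\in S$, Lemma 3 in Appendix C proves the claim for $r+1$. It also gives

$$|h^r|_{z^r}\le0.21.\tag{5.4}$$

Since $\log(1+\alpha)\ge\alpha/2$, we have $\gamma^{r_2}=\tau\bar c$ with $\tau\ge2\vartheta/(\varepsilon V)$. By (P3), the output satisfies $f(x)\le\langle\bar c,z^{r_2}\rangle\le f^*+\varepsilon V$.

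It remains to count the work. Let $w^r$ be given by (5.2) at $z^r$, and let $\beta_j$ be the norm of the $j$-th block of $h^r$ with respect to $\nabla^2F_j(z^r_j)$. By (5.4), $\sum_j\beta_j^2\le0.21^2$. Property (P1) for $F_j$, with the last expression in (5.2), yields

$$|\log w_j^{r+1}-\log w_j^r|\le-2\log(1-\beta_j)\le3\beta_j .$$

Thus $\|\log w^{r+1}-\log w^r\|\le1$, and Proposition 1 applies with $D\le s=r_2=O(\sqrt n\,\Lambda)$. The work is $O(m\log n+(\sqrt m+k)\sqrt n\,\Lambda)$, and the number of pivots is $O(m\log n+\sqrt{mn}\,\Lambda)$. Since $\sqrt m\le k\le2(mn)^{1/4}$ and $m\le\sqrt{mn}$, these are the stated bounds. **Q.E.D.**

If a basis operation for the matrix at hand can be carried out with $\beta(A)$ arithmetic operations, the total arithmetic is $O(n(\beta(A)+n)\Lambda)$. With a dense tableau this is $O(n^3\Lambda)$, as in [Gon89], [Vai90]. For any class of matrices whose basis operations take linear time, it is $O(n^2\Lambda)$.

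## 6. Applications

### 6.1. Quadratic and Entropy Optimization

Let $\bar t_j=f_j(x_j^0)+3\omega_j$. If $f_j$ is linear or convex quadratic, then

$$F_j(\xi,t)=-\log(t-f_j(\xi))-\log(\bar t_j-t)-\log(\xi-l_j)-\log(u_j-\xi)$$

is a 4-self-concordant barrier for $K_j$. If $f_j(\xi)=\xi\log\xi$ with $l_j\ge0$, or $f_j(\xi)=-\log\xi$ with $l_j>0$, adding the term $-\log\xi$ gives a 5-self-concordant barrier [Nes04, §4.3].

Proposition 2 therefore covers both entropy problems considered in [Tse89], given bounds and a starting point as in Assumption A. Linear inequalities are handled by slack variables. A cost $h(Ex)+\langle c,x\rangle$ with $h$ separable is handled by adding variables $y$ and equations $Ex-y=0$. This includes every convex quadratic cost given in factored form. In these two cases the basis operations are those of the enlarged matrix.

### 6.2. Linear Programming

For linear costs no feasible starting point is needed, and the answer can be made exact. Consider

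$$\begin{array}{ll}\text{Minimize}&\langle c,x\rangle\\ \text{subject to}&Ax=b,\quad0\le x\le u,\end{array}\tag{LP}$$

where all data are integers and $u>0$. Let $\Delta\ge1$ bound the magnitudes of all minors of $A$, and let $U$ bound the magnitudes of the entries of $b$, $c$ and $u$. Put $L=\log(n\Delta U)$ and $a=2b-Au$.

**Proposition 3.** Let Assumption A (a) hold, and let $\Delta$ and $U$ be given. With work $O(nL)$, counted for the matrix $[A\ \ a]$, we can find an optimal vertex of (LP) or determine that (LP) is infeasible.

**Proof.** Add a variable $\xi\in[0,1]$ with column $a$ and cost coefficient $M=3n^3\Delta^2U^2$. The center $(u/2,1/2)$ of the enlarged box is feasible, so we may take $\rho=1/3$.

If (LP) is feasible, with value $f^*$, it has an optimal multiplier vector $y=A_B^{-T}c_B$ for some basis $B$. By Cramer's rule, $\|y\|_\infty\le m\Delta U$. Since $\|a\|_\infty\le2n\Delta U$, we have $|\langle y,a\rangle|<M$. Every feasible $(x,\xi)$ of the enlarged problem satisfies

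$$\langle c,x\rangle\ge f^*+\langle y,Ax-b\rangle=f^*-\xi\langle y,a\rangle .$$

Hence every optimal solution of the enlarged problem has $\xi=0$. If (LP) is infeasible, every feasible solution has $\xi>0$. So it suffices to find an optimal vertex of the enlarged problem.

The minors of $[A\ \ a]$ have magnitude at most $\Delta'=2n^2\Delta^2U$. Two distinct vertex costs therefore differ by at least $(\Delta')^{-2}$. Apply Proposition 2 with $V=M+nU^2$ and $\varepsilon V=(\Delta')^{-2}/2$. This takes work $O(nL)$.

Then consider in turn each nonbasic variable that is strictly between its bounds. Move along the elementary vector given by its tableau column, in a direction that does not increase the cost, until a bound blocks the move. If the blocking variable is basic, pivot. Each such step takes work $O(1)$ and reduces by one the number of nonbasic variables strictly between their bounds. We end at a vertex whose cost is within $(\Delta')^{-2}/2$ of the optimum, and this vertex is optimal. **Q.E.D.**

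### 6.3. Well-Conditioned Nonseparable Costs

Replace $f$ in (2.1) by a differentiable function $\phi$, and let $x^*$ be an optimal solution. Suppose that, for known $\mu>0$ and $\kappa\ge1$ and all $x,x'$ in the box,

$$\tfrac\mu2\|x'-x\|^2\le\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle\le\tfrac{\kappa\mu}2\|x'-x\|^2.\tag{6.1}$$

Let $V'$ be an upper bound over the box for $\sum_j|\partial\phi(x)/\partial x_j|(u_j-l_j)+\frac{\kappa\mu}2\|u-l\|^2$.

**Proposition 4.** Let (6.1) and parts (a) and (c) of Assumption A hold, and let $\varepsilon\in(0,1)$. A feasible $x$ with $\phi(x)\le\phi(x^*)+\varepsilon V'$ can be found with $\lceil\kappa\log(2/\varepsilon)\rceil$ evaluations of $\nabla\phi$, each followed by work $O(n\log(n\kappa/(\rho\varepsilon)))$.

**Proof.** We use the gradient projection method. Given $x^r$, let $x^{r+1}$ be obtained by applying Proposition 2, started at $x^0$ and with accuracy $\varepsilon/(2\kappa)$, to the separable cost

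$$\phi(x^r)+\langle\nabla\phi(x^r),x-x^r\rangle+\tfrac{\kappa\mu}2\|x-x^r\|^2 .$$

For this cost we can take $V\le V'$. By (6.1), it is at least $\phi(x)$ on the box, and at $x^r+(x^*-x^r)/\kappa$ it is at most $\phi(x^r)-(\phi(x^r)-\phi(x^*))/\kappa$. Hence

$$\phi(x^{r+1})-\phi(x^*)\le(1-1/\kappa)(\phi(x^r)-\phi(x^*))+\varepsilon V'/(2\kappa).$$

Since $\phi(x^0)-\phi(x^*)\le V'$, the claim follows. **Q.E.D.**

## 7. A Lower Bound

We finally show that a linear number of basis operations is necessary, even for linear costs and even if unlimited further arithmetic and storage are allowed. The proof adapts the adversary argument of Nemirovsky [Nem92] for linear equations.

**Proposition 5.** Let $m\ge3$, $n=2m$, $\rho=1/3$ and $\varepsilon=1/(6\sqrt m)$. Consider a deterministic method that has access to $A$ only through basis operations. Suppose that it returns a feasible $x$ with $f(x)\le f^*+\varepsilon V$ for every problem of this size that has linear costs and satisfies Assumption A. Then it performs at least $\lfloor(m-1)/2\rfloor$ basis operations on some such problem.

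**Proof.** Put $q=\lfloor(m-1)/2\rfloor$ and $C=2m^{3/2}$. For an $m\times m$ matrix $E$ to be determined, consider

$$\text{Minimize}\ \ -v_1\quad\text{subject to}\quad y+Ev=0,\quad\|y\|_\infty\le1,\quad\|v\|_\infty\le C.$$

The starting point is 0, and the starting basis consists of the variables $y$. Choose the $\omega_j$ so that $V=3C$. None of these data depend on $E$.

Each basis operation can be answered from one product with $E$ or $E^T$. Indeed, at a pivot one product reveals the entering column. Thus $A_B$ is always known, and operations (i) and (ii) need only a product with $A_N$ or $A_N^T$.

Suppose that the method always stops after fewer than $q$ operations. We may then regard it as asking, in rounds $s=1,\dots,q$, for a pair of products $Ep^s$ and $E^Tg^s$, where $p^q$ is the $v$-part of its output. We construct $E$ as the questions arrive.

Let $v^1=e^1$. In round $s$, choose a unit vector $y^s$ orthogonal to $y^1,\dots,y^{s-1},g^1,\dots,g^s$, and a unit vector $v^{s+1}$ orthogonal to $v^1,\dots,v^s,p^1,\dots,p^s$. This is possible because $2q<m$. Answer according to

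$$E^{(s)}=\sum_{i=1}^sy^i(v^i-v^{i+1})^T .$$

Terms added in later rounds do not affect these answers, by orthogonality. So all the answers are correct for $E=E^{(q)}$.

The output $(y,v)$ is feasible, and $v$ is orthogonal to $v^{q+1}$. Therefore

$$v_1=\langle v^1-v^{q+1},v\rangle=\Big\langle\sum_{i=1}^qy^i,\ Ev\Big\rangle\le\sqrt q\,\|y\|\le\sqrt{qm}<m.$$

On the other hand, $\bar v=2m\sum_{i=1}^{q+1}v^i$ satisfies $E\bar v=0$, $\|\bar v\|\le C$ and $\bar v_1=2m$. The error of the output thus exceeds $m=\varepsilon V$, a contradiction. **Q.E.D.**

For the problems in Proposition 5, Proposition 2 gives work $O(n\log n)$, so the two bounds differ by a factor $O(\log n)$. We have not determined the best bound when $n$ is much larger than $m$. We have also not analyzed rounding errors, to which the treatment of large eigenvalues in Fact 1 is sensitive.

## Appendix A.

Greedy selection can be carried out without storing the selected columns.

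**Lemma 1.** Let $M$ have at most $n$ rows and at most $n$ columns. Suppose that its column norms are known and that a product with $M$ or $M^T$ takes work $O(1)$. Then each of the first $k$ picks of greedy selection takes work $O(1)$, as long as it is made at positive distance. After each pick we have the distances of all columns to the span of the picked columns $M_J$, and an upper triangular $R$ such that $M_JR$ has orthonormal columns. The diagonal entries of $R$ are the reciprocals of the distances at which the picks were made.

**Proof.** We store $J$, $R$ and the squared distances, which are $O(n+k^2)=O(n)$ numbers. With $Q=M_JR$, a product with $Q$ or $Q^T$ takes work $O(1)$. Let $j$ be a column at the largest distance $\delta>0$, and compute

$$y=Q^TMe^j,\qquad q=(Me^j-Qy)/\delta .$$

Then $q$ is a unit vector orthogonal to the columns of $Q$. Append $j$ to $J$, and enlarge $R$ by a zero row and the last column $(-Ry,1)/\delta$. The new matrix $M_JR$ is $[Q\ \ q]$. The squared distance of each column $i$ decreases by $(M^Tq)_i^2$. All of this takes work $O(1)$. **Q.E.D.**

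## Appendix B.

The column norms of the scaled tableau are cheap to maintain. Part (c) is the steepest-edge recurrence of Goldfarb and Reid [GoR77].

**Lemma 2.** The column norms of $T(B,w)$ can be computed with work $O(m)$. They can be updated with work $O(1)$ after (a) any change of the nonbasic weights, (b) a change of one basic weight, or (c) a pivot.

**Proof.** The squared norm of column $j$ is $w_j\sum_{i\in B}Z_{ij}^2/w_i$. These sums can be accumulated from the $m$ rows of $Z$, one row at a time. In case (a) the norms are merely rescaled. In case (b) only one row of $Z$ is needed.

For (c), consider a pivot on $T_{ij}$, and put $y=Te^j-e^i$. Column $s\ne j$ of the new scaled tableau is $Te^s-(T_{is}/T_{ij})y$. Its squared norm is

$$\|Te^s\|^2-2(T_{is}/T_{ij})(T^Ty)_s+(T_{is}/T_{ij})^2\|y\|^2 .$$

The column of the leaving variable is $e^i-y/T_{ij}$. Thus three products, $Te^j$, $T^Te^i$ and $T^Ty$, give all the new norms. **Q.E.D.**

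## Appendix C.

The usual estimate for a Newton step survives the error allowed in (5.1).

**Lemma 3.** Let $z$ be interior to $K$, let $\lambda(z,g)\le1/5$, and let $h$ satisfy (5.1). Then $|h|_z\le0.21$, the point $z+h$ is interior to $K$, and $\lambda(z+h,g)\le1/10$.

**Proof.** We have $|h-h^*|_z\le0.01$, so $\beta=|h|_z\le0.21$. By (P1), $z+h$ is interior. Let $H=\nabla^2F(z)$ and $\bar H=\int_0^1\nabla^2F(z+sh)\,ds$. Integrating (P1) gives $(1-\beta)H\preceq\bar H\preceq(1-\beta)^{-1}H$.

For $y\in S$, the definition of $h^*$ gives $\langle g+\nabla F(z),y\rangle=-\langle Hh^*,y\rangle$. Hence

$$\langle g+\nabla F(z+h),y\rangle=\langle H(h-h^*),y\rangle+\langle(\bar H-H)h,y\rangle\le\Big(0.01+\frac{\beta^2}{1-\beta}\Big)|y|_z .$$

Since $|y|_z\le|y|_{z+h}/(1-\beta)$ by (P1), we obtain

$$\lambda(z+h,g)\le\frac1{0.79}\Big(0.01+\frac{0.0441}{0.79}\Big)<\frac1{10}.$$

**Q.E.D.**
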